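# On the Optimal Dimension Factor in Tail Inequalities for Dependent Matrix Series and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much matrix concentration follows from scalar concentration alone. Let the arbitrarily dependent coefficients of a series of $n$ fixed $d\times d$ contractions have bounded $\ell_1$ norm and satisfy a scalar Hoeffding inequality. We show that the mean of the $j$ largest singular values of the series satisfies the same kind of inequality with a product factor $e^{CL}$, where, at fixed accuracy,
$$L=\min\{\sqrt d,\ d/j,\ \log(2d/j)\log(2n)\}.$$
Two constructions show that this factor is optimal: 1) for all $d$ and $j$, when $n$ is unrestricted; and 2) for $\log^2(d/j)\lesssim n\le(d/j)^2$, already for Pauli matrices. In particular, a dimension-free inequality for all such series exists exactly when $j$ is proportional to $d$. In derandomization, we find that a sampler with scalar Hoeffding tails needs $\Theta(\sqrt d/\varepsilon^2)$ samples in the worst case to estimate a matrix. In communication complexity, we prove that Aaronson's simulation $R^1=O(mQ^1)$ is tight up to a constant. The example is a total function, with a quadratic gap between its randomized and quantum one-way complexities. We also treat entanglement-assisted protocols and covers of quantum hypergraphs.

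**Index Terms:** Random matrix, tail inequality, dimension-free, matrix random series, averaging sampler, one-way communication, quantum hypergraph.

## I. Introduction

Tail inequalities for random matrices bound the large singular values of a sum in terms of its summands. In many applications the summands are dependent, and the only available guarantee concerns scalar sums. Three examples follow.

- In derandomization, averaging samplers are specified by their performance on scalar functions, and one would like to use them for matrix-valued functions [5], [6], [7].
- In quantum information, covers of quantum hypergraphs are found by sampling edges [2], [5].
- In communication complexity, a classical message selects a scalar function of the receiver's input, whereas a quantum message selects a state on which a matrix-valued function is evaluated [8], [9].

Each example leads to a matrix random series $S=\sum_{y=1}^n\xi_yA_y$, with fixed $d\times d$ contractions $A_y$. If $\xi$ is the centered empirical distribution of $K$ independent samples, the method of Ahlswede and Winter [2] and Tropp [3] gives
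$$\mathbb P\{\|S\|\ge t\}\le 2d\cdot e^{-cKt^2}.\tag{1}$$
Garg *et al.* [4] proved a similar bound for expander walks.

Zhang, Hsieh and Tao [1] sought inequalities that have no dimension factor, cover sums of the $j$ largest singular values, and assume as little as possible about the distribution. Their intended applications included matrix series, samplers and quantum hypergraphs. They worked with first moments, which alone cannot give exponential tails even for $d=1$, and we use none of their estimates. We pursue their question under the one concentration hypothesis that cannot be avoided, the case $d=1$ of (1):
$$\mathbb P\{|\langle\xi,g\rangle|\ge t\}\le 2e^{-Nt^2}\qquad\text{for all }g\in[-1,1]^n,\ t>0.\tag{2}$$

For commuting Hermitian matrices, (2) and a union bound recover the factor $2d$. For general matrices, an entrywise union bound loses $d^2$ in the exponent (*cf.* [6, Lemma 17]), and a net of the sphere gives the factor $e^{Cd}$. These arguments leave two questions open.

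(i) Is a factor polynomial in $d$ enough, and if not, what is the correct factor?

(ii) For which $j$ can the dimension be removed?

### A. Overview of Main Results

Theorem III.1 gives the tail inequality described in the abstract. Our main contribution is its optimality.

(i) A sampler built from random subspaces forces the factor $\exp(c\min\{\sqrt d,d/j\})$ for all $d$ and $j$ (Theorem III.2). This answers both questions.

(ii) A series of Pauli matrices built from random quadratic forms forces the factor $\exp(c\log(d/j)\log n)$ (Theorem III.3). For the operator norm of a series with $d^2$ terms, the correct factor at fixed accuracy is therefore $d^{\Theta(\log d)}$.

The second construction also determines the worst-case overhead of simulating one-way quantum messages classically. Aaronson [8] bounded this overhead by $O(m)$, where $m$ is the length of the receiver's input. The example of Gavinsky *et al.* [9, Section 1.5] attains about $\sqrt m$. We attain $\Omega(m)$, with a total function.

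Section II fixes notation and Section III states the main results. Sections IV–VI contain the applications, and Section VII concludes. The main results are proved in the appendix.

## II. Preliminaries and Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown.

### A. Matrix Functions

A *contraction* is a matrix of operator norm at most one. For $A\in\mathbb C^{d\times d}$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, put
$$\mu_j(A)=\frac1j\sum_{i=1}^j\sigma_i(A),\qquad 1\le j\le d.$$
Thus $\mu_1$ is the operator norm. The orthogonal projection onto a subspace $E$ is $\Pi_E$.

### B. Hoeffding Vectors and Samplers

**Definition II.1.** A random vector $\xi\in\mathbb R^n$ is *$N$-Hoeffding* if $\|\xi\|_1\le2$ almost surely and (2) holds. A *sampler* is a random tuple $(Y_1,\dots,Y_K)$ of points of a finite set $V$. It is *$N$-Hoeffding* if the vector $\xi_y=\frac1K|\{i:Y_i=y\}|-\frac1{|V|}$ is.

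For a sampler, the series $\sum_y\xi_yA_y$ is the error of the sample mean. Independent uniform samples are $(K/2)$-Hoeffding.

### C. Standard Tools

We use the usual equivalent descriptions of sub-Gaussian and sub-exponential variables [19, Chapter 2]. In particular, (2) implies
$$\|\langle\xi,g\rangle\|_p\le C\sqrt{p/N}\,\|g\|_\infty\quad(g\in\mathbb C^n,\ p\ge2),\tag{3}$$
$$\mathbb E\max_{g\in\mathcal G}\langle\xi,g\rangle\le C\sqrt{\log(2|\mathcal G|)/N}\quad(\mathcal G\subset[-1,1]^n\text{ finite}).\tag{4}$$

For relative entropy $\mathrm{KL}$ we use the chain rule, data processing, superadditivity with respect to a product measure, Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and
$$\mathbb E_\nu F\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^F.\tag{5}$$

Finally, a spherical harmonic $H$ of degree $l$ satisfies
$$\|H\|_p\le(p-1)^{l/2}\|H\|_2,\qquad p\ge2,\tag{6}$$
for the uniform probability measure on the sphere. This follows from Gaussian hypercontractivity [20, Theorem 5.10] by passing to polar coordinates.

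## III. Main Results

We first state the tail inequality and then give the two constructions. Throughout, $L_0=\min\{\sqrt d,\ d/j\}$.

### A. Tail Inequalities for Dependent Matrix Series

**Theorem III.1.** *Let $\xi\in\mathbb R^n$ be $N$-Hoeffding and let $A_1,\dots,A_n\in\mathbb C^{d\times d}$ be contractions. For $1\le j\le d$ and $0<t\le2$,*
$$\mathbb P\Big\{\mu_j\Big(\sum_y\xi_yA_y\Big)\ge t\Big\}\le e^{CL}\cdot e^{-cNt^2},\qquad L=\min\Big\{L_0,\ \log\frac{2d}j\,\log(2n)\,\log\frac4t\Big\}.\tag{7}$$

**Remark III.1.** At fixed $t$, each term of $L$ corresponds to a known classical simulation of quantum messages:

1. $\sqrt d$ to Raz's vector-in-subspace protocol [10];
2. $d/j$ to the reduction to inner products [11], [12];
3. the last term to Aaronson's learning argument [8], in the multiplicative-weights form of [13].

Our proof adapts these ideas. To lose nothing in $t$ in the first two terms, it combines exact Gaussian identities with a change of measure of the kind used in [21].

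### B. Optimality for an Unrestricted Number of Terms

Let $s\ge1$ be an integer. In $\mathbb R^{128s^2}$, let $P$ be a uniformly random subspace of dimension $s$. Let $\pi$ be the uniform distribution on subspaces of dimension $64s^2$, and let $\nu_P$ be the uniform distribution on those orthogonal to $P$. No fixed scalar test is likely to distinguish the two.

**Proposition III.1.** *There is an absolute constant $c_0>0$ such that every measurable $g$ with $|g|\le1$ satisfies*
$$\mathbb P\{|\mathbb E_{\nu_P}g-\mathbb E_\pi g|\ge t\}\le2e^{-c_0st^2},\qquad t>0.$$

In contrast, the reflection $R_E=I-2\Pi_E$ has mean zero under $\pi$, and fixes $P$ pointwise under $\nu_P$. This leads to the first lower bound.

**Theorem III.2.** *Suppose $L_0\ge C$. For every $K\ge1$ there are a $(K/16)$-Hoeffding sampler $(Y_1,\dots,Y_K)$ on a finite set $V$, and symmetric $d\times d$ contractions $(A_y)_{y\in V}$ summing to zero, such that*
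$$\mathbb P\Big\{\mu_j\Big(\frac1K\sum_{i=1}^KA_{Y_i}\Big)\ge c\min\big\{1,\sqrt{L_0/K}\big\}\Big\}\ge\frac45.$$

**Remark III.2.** The case $j=1$ can also be derived from the hidden matching theorem of [9]. Our proof reveals the subspace one direction at a time, as Klartag and Regev [14] did for a single vector. The additional ingredient is a comparison between a random direction in $P^\perp$ and one in $P$, which gives the correct dependence on $j$.

### C. Optimality for Polynomially Many Terms

Let $q:\mathbb F_2^k\to\mathbb F_2$ be a uniformly random polynomial of degree at most two with $q(0)=0$. Define the alternating matrix $B$ by
$$q(z+a)=q(z)+q(a)+z\cdot Ba.$$
For $a,b\in\mathbb F_2^k$, let $W(a,b)$ be the Pauli matrix that maps the basis vector $e_z$ to $(-1)^{b\cdot z}e_{z+a}$. The unit vector $\psi_q=2^{-k/2}\sum_z(-1)^{q(z)}e_z$ satisfies
$$(-1)^{q(a)}W(a,Ba)\psi_q=\psi_q\qquad\text{for all }a.\tag{8}$$
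So the average over $a$ of the matrices in (8) always has norm one. If the Pauli matrices are replaced by scalars, the average is extremely small.

**Proposition III.2.** *For $g:\mathbb F_2^k\times\mathbb F_2^k\to[-1,1]$, put $\Phi=2^{-k}\sum_a(-1)^{q(a)}g(a,Ba)$. Then $\|\Phi\|_p\le2^{2p-k/10}$ for every even integer $p\ge2$.*

Take independent copies $q_1,\dots,q_h$, with matrices $B_1,\dots,B_h$. For $1\le i\le h$ and $a,b\in\mathbb F_2^k$, define
$$\xi_{(i,a,b)}=\frac{(-1)^{q_i(a)}}{h(2^k-1)}\,\mathbf 1\{a\ne0,\ b=B_ia\}.\tag{9}$$

**Theorem III.3.** *The vector (9) is $(chk^2)$-Hoeffding. Consequently, if*
$$\max\{16,\log_2^2(d/j)\}\le n\le(d/j)^2,$$
*there are an $N$-Hoeffding vector $\xi\in\mathbb R^n$ with $N\ge c\log(d/j)\log n$, and $d\times d$ contractions $A_y$, such that $\mu_j(\sum_y\xi_yA_y)=1$ almost surely.*

**Remark III.3.** Proposition III.2 is a quantitative form of the contextuality of Pauli observables. Quadratic classical costs are known for exact simulation of stabilizer theory [15] and for a sampling task with Clifford measurements [16]. Here the quadratic exponent appears for predicting a single sign with bounded error.

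## IV. Applications in Matrix Samplers

Suppose that a sampler matches the scalar Hoeffding bound for independent samples, up to a constant in the exponent. Theorems III.1 and III.2 determine how many samples it may need for matrices.

**Corollary IV.1.** *Consider $(K/16)$-Hoeffding samplers with $K$ samples, applied to $d\times d$ contractions.*

1. *If $K\ge C(L_0+\log(1/\delta))/\varepsilon^2$, every such sampler has $\mu_j$-error less than $\varepsilon$ with probability at least $1-\delta$.*
2. *If $L_0\ge C$, $\varepsilon\le c$ and $K\le cL_0/\varepsilon^2$, some such sampler has error at least $\varepsilon$ on some family of contractions with probability at least $4/5$.*

For the operator norm, the entrywise reduction requires $K$ of order at least $d^2/\varepsilon^2$. The correct order is $\sqrt d/\varepsilon^2$. The logarithmic sample counts in [4], [6] therefore depend on the structure of those samplers and cannot be deduced from their scalar Hoeffding tails.

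## V. Applications in One-way Communication

Alice holds $x$, Bob holds $y\in\{0,1\}^m$, and Bob must compute $f(x,y)$ with error at most $1/3$ from one message. Let $R^1(f)$ be the number of bits needed with shared randomness, and $Q^1(f)$ the number of qubits needed without entanglement.

### A. Quantum Messages

Aaronson [8] proved that $R^1(f)=O(mQ^1(f))$ for every partial or total Boolean function $f$.

Define $f_{k,h}$ as follows. Alice holds polynomials $q_1,\dots,q_h$ as in Section III-C. Bob holds an index $i$, a vector $a\in\mathbb F_2^k$ and an affine function $\ell:\mathbb F_2^k\to\mathbb F_2$. The value is $1$ exactly when
$$q_i(z+a)+q_i(z)=\ell(z)\qquad\text{for all }z.$$
There is no promise on the inputs, and $m=2k+1+\lceil\log_2h\rceil$.

**Theorem V.1.** *We have $Q^1(f_{k,h})\le2hk$ and $R^1(f_{k,h})\ge chk^2$. In particular, $R^1(f_{k,h})=\Theta(mQ^1(f_{k,h}))$ for $1\le h\le2^k$.*

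*Proof.* Alice sends two copies of each $\psi_{q_i}$. Bob knows the unitary $Ue_z=(-1)^{\ell(z)}e_{z+a}$, and
$$\langle\psi_{q_i},U\psi_{q_i}\rangle=\mathbb E_z(-1)^{q_i(z+a)+q_i(z)+\ell(z)}.$$
The exponent is affine in $z$. Hence this number is $1$ if $f_{k,h}=1$, and is $0$ or $-1$ otherwise. Bob accepts if two Hadamard tests both accept, which gives error at most $1/4$.

For the lower bound, choose the polynomials, the index $i$, the vector $a\ne0$ and a bit $\beta$ uniformly and independently. Put $\ell(z)=z\cdot B_ia+\beta$. Coding acceptance as $+1$, the correct answer is $(-1)^{\beta+q_i(a)}$.

Fix the shared randomness of an $R$-bit protocol so that its error on this distribution is at most $1/3$. For a message $M$, let $o_M(i,a,b,\beta)\in\{\pm1\}$ be Bob's output on $\ell(z)=z\cdot b+\beta$. Put $g_M(i,a,b)=\mathbb E_\beta(-1)^\beta o_M(i,a,b,\beta)$. With $\xi$ as in (9), Theorem III.3 and (4) give
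$$\frac13\le\mathbb E\langle\xi,g_{M(q_1,\dots,q_h)}\rangle\le\mathbb E\max_M\langle\xi,g_M\rangle\le C\sqrt{\frac{R+1}{hk^2}}.$$
Since $R\ge1$, the claim follows. ∎

For $h=1$ this is a total function with $Q^1=O(k)$ and $R^1=\Theta(k^2)$. Aaronson [18] asked whether these two measures admit any asymptotic gap for total functions, and we do not know of an earlier example. The function is an instance of the subgroup membership problem studied in [17].

### B. Entanglement-assisted Messages

A one-way protocol that uses shared entanglement and $b$ classical bits can be simulated with shared randomness and $O(2^b)$ bits [12], following [11]. Proposition III.1 shows that this order is also optimal.

Let Alice hold $P$ and Bob hold $E$, with dimensions as in Section III-B. They are promised that $P\perp E$ or $P\subset E$, and must decide which holds. Protocols are assumed to be measurable.

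**Theorem V.2.** *With entanglement, this problem is solved with $\log_2s+O(1)$ classical bits. With shared randomness alone it requires $\Omega(s)$ bits.*

*Proof.* Alice measures $\{\Pi_P,I-\Pi_P\}$ on her halves of $384s$ maximally entangled states. Each measurement succeeds with probability $1/(128s)$, so one succeeds with probability at least $1-e^{-3}$. She sends its index. Bob's half of that state is $\Pi_P/s$, and he measures $\Pi_E$.

For the lower bound, draw $P$ uniformly and $E\sim\nu_P$. Give Bob $E$ or $E^\perp$ with equal probability. For a message $M$, the function $g_M(E)=(o_M(E)-o_M(E^\perp))/2$ has $\pi$-mean zero. As before,
$$\frac13\le\mathbb E\max_M\mathbb E_{\nu_P}g_M\le C\sqrt{(R+1)/s}.\qquad∎$$

## VI. Cover of Quantum Hypergraphs

A quantum hypergraph is a finite family $(M_y)_{y\in V}$ of $d\times d$ matrices with $0\preceq M_y\preceq I$. A sequence of edges, with repetitions allowed, is a *cover* if its sum dominates $I$ [2].

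Assume that $|V|^{-1}\sum_yM_y\succeq I/\tau$, so that uniform weights give a fractional cover of size $\tau$. For diagonal matrices, a union bound shows that an $N$-Hoeffding sampler with $K\ge2\tau$ is likely to find a cover once $N\ge C\tau^2\log(2d)$. In general the threshold is exponentially larger.

**Theorem VI.1.** *If $K\ge2\tau$ and $N\ge C\tau^2\sqrt d$, every $N$-Hoeffding sampler with $K$ samples yields a cover with probability at least $1-e^{-\sqrt d}$. Conversely, for $d\ge C$ there are a quantum hypergraph with $\tau=2$ and a sampler with $K\ge N\ge c\sqrt d$ that yields a cover with probability at most $1/10$.*

*Proof.* For the first claim, apply (7) with $j=1$ and $t=1/(2\tau)$. Outside the exceptional event, $\sum_iM_{Y_i}\succeq KI/(2\tau)\succeq I$.

For the second, use the construction in Appendix C with $j=1$ and $K=\lfloor c_0s\rfloor$, so that $w=1$ there. Put $M_y=(I-A_y)/2$. On the event (15), every unit vector $v\in P$ satisfies $\sum_iv^*M_{Y_i}v\le1/8$. ∎

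## VII. Conclusion

Scalar Hoeffding bounds imply matrix bounds with the factor $\exp(\Theta(\min\{\sqrt d,d/j\}))$. For series with polynomially many terms, in the range of Theorem III.3, the factor at fixed accuracy is $\exp(\Theta(\log(d/j)\log n))$. The extremal examples also show that two general classical simulations of quantum protocols are tight.

Three points are not settled here. We do not determine the factor for intermediate $n$, superpolynomial in $d/j$ but too small for Theorem III.2. We do not know whether $\log(4/t)$ can be removed from (7). Finally, (9) is a signed series, and we do not know whether a sampler can attain $\log d\log n$ in the operator norm.

## Appendix: Proofs of the Main Results

### A. Proof of Theorem III.1

Replace each $A_y$ by its Hermitian dilation. This doubles $d$ and changes $L$ by at most a constant factor; we keep the same notation. By Ky Fan's principle, the quantity to be bounded becomes
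$$\Lambda=\max_{\rho\in\mathcal D}\sum_y\xi_y\operatorname{tr}(\rho A_y),\qquad\mathcal D=\{\rho:0\preceq\rho\preceq I/j,\ \operatorname{tr}\rho=1\}.$$
We treat the three terms of $L$ separately.

**(1) A representation principle.** Let $\mathcal A\subset[-1,1]^n$ and $L\ge1$. Suppose that for each integer $r\ge1$ there are, on an auxiliary probability space, a random vector $\varphi\in\mathbb C^n$ with $\|\varphi\|_\infty\le2$ and random variables $(w_a)_{a\in\mathcal A}$ such that
$$\mathbb E[w_a\varphi_y]=e^{\mathrm ira_y},\qquad\|w_a\|_{p/(p-1)}\le\exp\Big(1+\frac{2r^2L}{p-1}\Big)\quad(p\ge2).\tag{10}$$
For $p\ge1+r^2L$, Hölder's inequality gives
$$\sup_{a\in\mathcal A}\Big|\sum_y\xi_ye^{\mathrm ira_y}\Big|\le e^3\big(\mathbb E_\varphi|\langle\xi,\varphi\rangle|^p\big)^{1/p}.$$
Apply this with $p+r^2L$ in place of $p$, and use Fubini's theorem and (3). For every $p\ge2$, the left side then has $L_p$ norm at most $Cr\sqrt{(p+L)/N}$.

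Fix a smooth odd $2\pi$-periodic function equal to $x$ on $[-1,1]$. Its Fourier series gives $x=\sum_{r\ge1}\alpha_r\sin(rx)$ on that interval, with $\sum_rr|\alpha_r|<\infty$. Hence
$$\Big\|\sup_{a\in\mathcal A}|\langle\xi,a\rangle|\Big\|_p\le C\sqrt{(p+L)/N}.$$
By Markov's inequality, this supremum is at least $t$ with probability at most $e^{CL-cNt^2}$.

**(2) The term $d/j$.** Take $a_y=\operatorname{tr}(\rho A_y)$ with $\rho\in\mathcal D$. Let $G$ be a standard Gaussian in the real Hilbert space of Hermitian matrices. Put $H=r\sqrt d\,\rho$ and
$$\varphi_y=\exp\Big(\frac{\mathrm i\operatorname{tr}(GA_y)}{\sqrt d}+\frac{\operatorname{tr}A_y^2}{2d}\Big),\qquad w_a=\exp\Big(\operatorname{tr}(GH)-\frac{\operatorname{tr}H^2}2\Big).$$
Then $|\varphi_y|\le\sqrt e$. The weight $w_a$ shifts $G$ by $H$, which gives the identity in (10). Its norm in (10) equals $\exp(\operatorname{tr}H^2/(2(p-1)))$, and $\operatorname{tr}H^2\le r^2d/j$.

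**(3) The term $\sqrt d$.** Since $\Lambda$ is at most the largest eigenvalue, take $a_y=v^*A_yv$ with $v$ a unit vector. Let $z$ have density $\pi^{-d}e^{-|z|^2}$ on $\mathbb C^d$. Put
$$u=\frac1{2r\sqrt d},\qquad\Sigma_y=(1-2u^2)I+\mathrm iuA_y,\qquad\varphi_y=\frac{\exp\big(z^*(I-\Sigma_y^{-1})z\big)}{\det\Sigma_y}.$$
As $u\le1/2$, every eigenvalue $\lambda$ of the normal matrix $\Sigma_y$ satisfies
$$|\lambda|^2\le(1-2u^2)^2+u^2\le1-2u^2=\operatorname{Re}\lambda.$$
Thus $\operatorname{Re}(1/\lambda)\ge1$, and $|\varphi_y|\le(1-2u^2)^{-d}\le2$.

Diagonalizing $A_y$ and integrating each coordinate shows that, after $z$ is shifted by $x$, the mean of $\varphi_y$ is $\exp(x^*(\Sigma_y-I)x)$. For $x=\sqrt{r/u}\,v$ this equals $e^{-2ur}e^{\mathrm ira_y}$. So the identity in (10) holds with
$$w_a=\exp\big(2ur+2\operatorname{Re}(x^*z)-|x|^2\big).$$
The norm of this weight is $\exp(2ur+|x|^2/(p-1))$, where $2ur\le1$ and $|x|^2=2r^2\sqrt d$. This proves (10).

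**(4) The third term.** Fix $\rho\in\mathcal D$ and let $a_y=\operatorname{tr}(\rho A_y)$. Start from $\sigma=I/d$, for which the quantum relative entropy satisfies $D(\rho\|\sigma)\le\log(d/j)$.

Run stages $l=1,\dots,l_0$, where $l_0=\lceil\log_2(4/t)\rceil$, with step sizes $\eta_l=2^{-l}$. In stage $l$, while some $H\in\{\pm A_y\}$ has $\operatorname{tr}((\rho-\sigma)H)>\eta_l$, replace $\sigma$ by $Z^{-1}\exp(\log\sigma+\eta_lH)$, normalized to trace one. The Golden–Thompson inequality and Hoeffding's lemma give
$$\log Z\le\eta_l\operatorname{tr}(\sigma H)+\eta_l^2/2.$$
Each update therefore lowers $D(\rho\|\sigma)$ by at least $\eta_l^2/2$. If stage $l$ has $T_l$ updates, then
$$\sum_l\eta_l^2T_l\le2\log(d/j).\tag{11}$$

Let $a^{(l)}=(\operatorname{tr}(\sigma A_y))_y$ at the end of stage $l$, and let $a^{(0)}$ be the initial vector. Then $\|a-a^{(l)}\|_\infty\le\eta_l$ and $\|a^{(l)}-a^{(l-1)}\|_\infty\le4\eta_l$ for $l\ge1$.

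Record the updates, with a separator after each stage. The record through stage $l$ is a word of length $S_l=l+T_1+\dots+T_l$ over $2n+1$ letters. It determines $l$ and $a^{(l)}-a^{(l-1)}$.

For $x>0$, apply (2) to each word that occurs for some $\rho$, allowing failure probability $2e^{-x}(4n+2)^{-S}$ for a word of length $S$. Apply (2) also to $a^{(0)}$. With probability at least $1-4e^{-x}$, simultaneously for all $\rho$,
$$\langle\xi,a\rangle\le\sqrt{\frac xN}+\sum_{l=1}^{l_0}4\eta_l\sqrt{\frac{x+S_l\log(4n+2)}N}+2\eta_{l_0}.$$
The last term uses $\|\xi\|_1\le2$ and is at most $t/2$. By (11), $\sum_l\eta_l^2S_l\le1+3\log(d/j)$. Cauchy–Schwarz now gives
$$\Lambda\le\frac t2+C\sqrt{\frac{x+l_0\log(2d/j)\log(2n)}N}.$$
Taking $x=cNt^2$ proves (7) when $Nt^2$ exceeds a large multiple of the third term. Otherwise (7) is trivial for that term. ∎

### B. Proof of Proposition III.1

We first bound the information carried by one orthogonal direction.

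**Lemma A.1.** *Let $D\ge64s^2$. Let $P$ be a uniform $s$-dimensional subspace of $\mathbb R^D$, conditioned on an event of probability $e^{-\Gamma}$, where $\Gamma\le2s$. Let $u$ be a uniform unit vector in $P^\perp$. Then the law of $u$ has relative entropy at most $C(\Gamma+1)/s^3$ with respect to the uniform law on the sphere.*

*Proof.* Let $v$ be a uniform unit vector in $P$. Both $u$ and $v$ have densities at most $e^\Gamma$.

Before conditioning, $P$ can be generated as the span of $s$ independent uniform unit vectors. After conditioning, their joint relative entropy is $\Gamma$, and each has the law of $v$. By superadditivity,
$$\mathrm{KL}(v\,\|\,\text{uniform})\le\Gamma/s\le2.\tag{12}$$

Let $H$ be a homogeneous harmonic polynomial of degree $2l$. For a standard Gaussian $\gamma$ in $P$,
$$\mathbb EH(\gamma)=\frac{\Delta_P^lH}{2^ll!},\qquad\mathbb E|\gamma|^{2l}=\prod_{i=0}^{l-1}(s+2i),$$
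where $\Delta_P$ is the Laplacian along $P$. The analogous formulas hold in $P^\perp$, and harmonicity gives $\Delta_{P^\perp}^lH=(-1)^l\Delta_P^lH$. Therefore
$$\mathbb EH(u)=(-1)^l\kappa_l\,\mathbb EH(v),\qquad\kappa_l=\prod_{i=0}^{l-1}\frac{s+2i}{D-s+2i}.\tag{13}$$
Odd harmonics have mean zero at $u$. With $r=1/(16s)$, we have $\kappa_l\le r^{\min\{l,s\}}$.

Let $g=\sum_{l\ge1}g_l$ be a finite sum of spherical harmonics, with $\deg g_l=l$ and $\|g\|_2\le1$. By (13), $\mathbb Eg(u)=r\,\mathbb EF(v)+\mathbb EF_*(v)$, where
$$F=\frac1r\sum_{l=1}^s(-1)^l\kappa_lg_{2l},\qquad F_*=\sum_{l>s}(-1)^l\kappa_lg_{2l}.$$
Since $\|F_*\|_2\le r^s$, Cauchy–Schwarz gives $|\mathbb EF_*(v)|\le e^{\Gamma/2}r^s\le Cr/s$. By (6),
$$\|F\|_p\le\sum_{l\ge1}r^{l-1}p^l\le2p\qquad(2\le p\le8s).$$

Put $F'=F\,\mathbf 1\{|F|\le16es\}$. The moment of order $8s$ gives $\|F-F'\|_1\le16es\,e^{-8s}$. Hence both $\mathbb E|F-F'|(v)$ and the uniform mean of $F'$ are $O(1/s)$.

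Moreover, $\|F'\|_p\le2ep$ for all $p\ge2$. So the centered logarithmic moment generating function of $F'$ is at most $C\theta^2$ for $|\theta|\le c$. Applying (5) and (12), with $\theta=\pm c'\sqrt{(\Gamma+1)/s}$, gives $|\mathbb EF'(v)|\le C\sqrt{(\Gamma+1)/s}$.

Altogether, $|\mathbb Eg(u)|\le Cr\sqrt{(\Gamma+1)/s}$. The supremum of $|\mathbb Eg(u)|^2$ over such $g$ is the $\chi^2$ divergence of $u$ from the uniform law, which bounds the relative entropy. ∎

We now prove the proposition. Generate $E\sim\nu_P$ as the span of a uniform orthonormal sequence $u_1,\dots,u_{64s^2}$ in $P^\perp$. Let $\mathbb P$ be the joint law; under it, $E$ has law $\pi$. Let $\mathbb Q$ be $\mathbb P$ conditioned on an event about $P$ of probability $e^{-\Delta}$, where $\Delta\le s$.

Write $p_l$ for the density of $(u_1,\dots,u_l)$ under $\mathbb Q$ with respect to $\mathbb P$, and put $\Gamma_l=\Delta-\log p_l$. Given these vectors, $P$ is uniform in their orthogonal complement under $\mathbb P$. Under $\mathbb Q$, it has that uniform law conditioned on an event of probability $e^{-\Gamma_l}$. Also,
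$$\mathbb E_{\mathbb Q}\Gamma_l\le\Delta,\qquad\mathbb Q\{\Gamma_l>x\}=\mathbb Q\{p_l<e^{\Delta-x}\}\le e^{s-x}.$$
The second bound implies $\mathbb E_{\mathbb Q}[\Gamma_l\mathbf 1\{\Gamma_l>2s\}]\le(2s+1)e^{-s}$.

The complement has dimension at least $64s^2$. When $\Gamma_l\le2s$, Lemma A.1 bounds the conditional relative entropy of $u_{l+1}$. Otherwise data processing bounds it by $\Gamma_l$. The chain rule yields
$$\mathrm{KL}(\mathrm{law}_{\mathbb Q}(E)\,\|\,\pi)\le64s^2\Big(\frac{C(\Delta+1)}{s^3}+(2s+1)e^{-s}\Big)\le\frac{C(\Delta+1)}s.\tag{14}$$

Consider the event $\{\mathbb E_{\nu_P}g-\mathbb E_\pi g\ge t\}$. We may assume that it has positive probability $e^{-\Delta}$, so $t\le2$. If $\Delta\le s$, Pinsker's inequality and (14) give $t^2\le C(\Delta+1)/s$. If $\Delta>s$, the same bound is trivial.

Applying this to $g$ and $-g$ bounds the two-sided probability by $2e\cdot e^{-st^2/C}$. A probability is at most its cube root, and $(2e)^{1/3}<2$. This proves the proposition. ∎

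### C. Proof of Theorem III.2

Put $s=\lfloor L_0/256\rfloor$ and $w=\min\{1,\sqrt{c_0s/K}\}$. Draw $P$ as in Section III-B. Given $P$, draw $E_1,\dots,E_K$ independently from $w\nu_P+(1-w)\pi$. Each $E_i$ has marginal law $\pi$.

For $|g|\le1$, Hoeffding's inequality given $P$ and Proposition III.1 show that
$$\mathbb P\Big\{\Big|\frac1K\sum_ig(E_i)-\mathbb E_\pi g\Big|\ge t\Big\}\le2e^{-Kt^2/8}+2e^{-c_0st^2/(4w^2)}\le4e^{-Kt^2/8}.$$
Taking a square root bounds this probability by $2e^{-Kt^2/16}$.

Let $\rho=\Pi_P/s$. Given $P$, the variables $\operatorname{tr}(\rho R_{E_i})\in[-1,1]$ are independent with mean $w$. If $w=1$, they all equal one. Otherwise their average is below $w/2$ with probability at most $e^{-Kw^2/8}=e^{-c_0s/8}\le1/10$.

Next we make the domain finite. The probability space of $\pi$ is isomorphic, modulo null sets, to $[0,1]$. Let $y(E)\in V=\{0,1\}^m$ be the first $m$ binary digits of the image of $E$. Define
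$$Y_i=y(E_i),\qquad A_y=\mathbb E_\pi[R_E\mid y(E)=y].$$
This sampler is $(K/16)$-Hoeffding, and the $A_y$ are symmetric contractions summing to zero. By martingale convergence and Markov's inequality, for large $m$ the event
$$\sum_{i=1}^K\|R_{E_i}-A_{Y_i}\|\le w/4\tag{15}$$
has probability at least $9/10$. Thus $K^{-1}\sum_i\operatorname{tr}(\rho A_{Y_i})\ge w/4$ with probability at least $4/5$.

Finally, tensor each $A_y$ with the identity of size $b=\lceil j/s\rceil$. The dimension becomes $128s^2b\le128(sj+s^2)\le d$, and we pad with zeros. The state $\rho\otimes I/b$ is dominated by $I/j$. So the sample mean has $\mu_j\ge w/4$ on the same event. ∎

### D. Proof of Proposition III.2

We need one fact about ranks over $\mathbb F_2$.

**Lemma A.2.** *Let $M$ be a $\nu\times\nu$ matrix over $\mathbb F_2$ with $M+M^{\mathsf T}=I+G$, where $\operatorname{rank}G\le\delta$. Then there are disjoint index sets $X,Y$ of equal size $r\ge(\nu-\delta)/4$ such that $M[X,Y]$ is invertible.*

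*Proof.* Choose disjoint $X,Y$ with $M[X,Y]$ invertible and with their common size $r$ maximal, allowing $r=0$. Let $R$ be the set of remaining indices. The matrix $Z=M[R,Y]\,M[X,Y]^{-1}M[X,R]$ has rank at most $r$.

For distinct $i,i'\in R$, the matrix $M[X\cup\{i\},Y\cup\{i'\}]$ is singular. Its Schur complement vanishes, so $M_{ii'}=Z_{ii'}$. Both $Z+Z^{\mathsf T}$ and $M+M^{\mathsf T}$ have zero diagonal. Hence $Z+Z^{\mathsf T}=(I+G)[R,R]$, and comparing ranks gives $2r\ge\nu-2r-\delta$. ∎

Expand the moment as
$$\mathbb E\Phi^p=2^{-kp}\sum_{a_1,\dots,a_p}\Psi(a),\qquad\Psi(a)=\mathbb E_q\prod_{i=1}^p(-1)^{q(a_i)}g(a_i,Ba_i).$$

**(1) Patterns.** For each tuple, select a basis $(a_i)_{i\in J}$ of its span greedily from left to right. For $l\notin J$, write $a_l=\sum_{i\in J}\gamma_{li}a_i$. Call $(J,\gamma)$ the *pattern* of the tuple. There are at most $2^{p^2}$ patterns.

Fix one, and put $\nu=|J|$ and $\delta=p-\nu$. Its contribution to the moment is
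$$T=2^{-k\delta}\,\mathbb E_{(a_i)_{i\in J}}\big[\mathbf 1\{(a_i)_{i\in J}\text{ linearly independent}\}\,\Psi(a)\big],\tag{16}$$
where the average is over all of $(\mathbb F_2^k)^J$. In particular, $|T|\le2^{-k\delta}$.

**(2) Averaging over $q$.** Fix linearly independent $(a_i)_{i\in J}$ and put $b_i=Ba_i$. Given $B$, the bits $q(a_i)$, $i\in J$, are independent and uniform. For $l\notin J$,
$$q(a_l)=\sum_{i\in J}\gamma_{li}q(a_i)+\sum_{i<i'}\gamma_{li}\gamma_{li'}\,b_i\cdot a_{i'}.$$
Hence $\Psi(a)=0$ unless $\sum_l\gamma_{li}=1$ for every $i\in J$. Assume that this condition holds.

The $J\times J$ matrix $G=\gamma^{\mathsf T}\gamma$ then has rank at most $\delta$, and all its diagonal entries are one. Its strictly upper triangular part $U$ satisfies
$$U+U^{\mathsf T}=I+G,\qquad\sum_{i=1}^pq(a_i)=\sum_{i,i'\in J}U_{ii'}\,b_i\cdot a_{i'}.$$

The tuple $(b_i)_{i\in J}$ is uniform subject to the matrix $(b_i\cdot a_{i'})$ being alternating, as one sees by extending $(a_i)_{i\in J}$ to a basis of $\mathbb F_2^k$. Its density with respect to the uniform law on $(\mathbb F_2^k)^J$ is therefore
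$$\sum_S(-1)^{\sum_{i,i'}S_{ii'}\,b_i\cdot a_{i'}},$$
where $S$ ranges over the $2^{\nu(\nu+1)/2}$ symmetric $J\times J$ matrices.

Write $g(a,b)=\sum_v\hat g(a,v)(-1)^{v\cdot b}$, so that $\sum_v\hat g(a,v)^2\le1$ for every $a$. Expand in this way the factors with $l\notin J$, for which $Ba_l=\sum_i\gamma_{li}b_i$. Averaging over the $b_i$ gives
$$\Psi(a)=\sum_S\ \sum_{(v_l)_{l\notin J}}\ \prod_{l\notin J}\hat g(a_l,v_l)\ \prod_{i\in J}\hat g\Big(a_i,\ \sum_{i'\in J}(U+S)_{ii'}a_{i'}+\sum_{l\notin J}\gamma_{li}v_l\Big).\tag{17}$$

**(3) Averaging over the basis.** Insert (17) into (16) and take absolute values term by term. We may then drop the indicator and bound the first product by one.

Fix $S$ and $(v_l)$. The matrix $M=U+S$ satisfies $M+M^{\mathsf T}=I+G$, so Lemma A.2 supplies disjoint $X,Y\subset J$ of size $r\ge(\nu-\delta)/4$. In the second product, keep only the factors with $i\in X$.

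Condition on all $a_i$ with $i\in J\setminus Y$. This fixes the first argument of every remaining factor. Since $M[X,Y]$ is invertible, their second arguments are independent and uniform in $\mathbb F_2^k$. Each factor then has mean absolute value at most $2^{-k/2}$, by Cauchy–Schwarz. So the average of the product is at most $2^{-kr/2}$.

The $2^{k\delta}$ choices of $(v_l)$ cancel the prefactor in (16). Summing over $S$ gives
$$|T|\le2^{p^2}\,2^{-k(p-2\delta)/8}.$$
Use this bound if $\delta\le p/10$, and use $|T|\le2^{-k\delta}$ otherwise. In both cases $|T|\le2^{p^2-kp/10}$. Summing over patterns yields $\mathbb E\Phi^p\le2^{2p^2-kp/10}$. ∎

### E. Proof of Theorem III.3

Suppose $k\ge160$ and choose an even $p\in[k/80,k/40]$. Proposition III.2 gives $\|\Phi\|_p\le2^{-k/20}$, so
$$\mathbb P\{|\Phi|\ge2^{-k/40}\}\le2^{-k^2/3200}.$$
Since $|\Phi|\le1$, a sufficiently small absolute constant $c$ satisfies
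$$\mathbb Ee^{ck^2\Phi^2}\le\exp(ck^22^{-k/20})+e^{ck^2}2^{-k^2/3200}\le2.$$
For $k<160$, the bound $\mathbb Ee^{ck^2\Phi^2}\le2$ follows from $|\Phi|\le1$ after decreasing $c$.

For the vector (9), we may assume that the test $g$ vanishes when $a=0$. Then
$$\langle\xi,g\rangle=\frac{2^k}{2^k-1}\cdot\frac1h\sum_{i=1}^h\Phi_i,$$
where the $\Phi_i$ are independent variables of the form just considered. They are centered, because $q_i(a)$ is uniform given $B_i$ when $a\ne0$. The sub-Gaussian Hoeffding inequality gives (2) with $N=chk^2$. Also, $\|\xi\|_1=1$.

Let $A_{(i,a,b)}$ act as $W(a,b)$ on the $i$th factor of $(\mathbb C^{2^k})^{\otimes h}\otimes\mathbb C^j$. By (8), the contraction $\sum_y\xi_yA_y$ fixes the $j$-dimensional subspace $\psi_{q_1}\otimes\dots\otimes\psi_{q_h}\otimes\mathbb C^j$ pointwise. Thus $\mu_j=1$.

Given $d,j,n$ in the stated range, choose
$$k=\Big\lfloor\frac{\log_2n}4\Big\rfloor,\qquad h=\Big\lfloor\frac{\log_2(d/j)}k\Big\rfloor.$$
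Then $k,h\ge1$, the dimension is $2^{hk}j\le d$, and the number of terms is $h4^k\le n$. Moreover, $hk^2\ge c\log(d/j)\log n$. Padding with zeros completes the proof. ∎

## References

[1] C. Zhang, M.-H. Hsieh and D. Tao, "On dimension-free tail inequalities for sums of random matrices and applications," arXiv:1910.03718, 2019.

[2] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[4] A. Garg, Y. T. Lee, Z. Song and N. Srivastava, "A matrix expander Chernoff bound," *Proc. STOC*, 2018.

[5] A. Wigderson and D. Xiao, "A randomness-efficient sampler for matrix-valued functions and applications," *Proc. FOCS*, 2005.

[6] Z. Xun and D. Zuckerman, "Near-optimal averaging samplers and matrix samplers," arXiv:2411.10870, 2024.

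[7] K. Cheng and R. Wu, "Matrix samplers and quantum-proof extractors: Their correspondence and almost-optimal constructions," arXiv:2610.37122, 2026.

[8] S. Aaronson, "The learnability of quantum states," *Proc. R. Soc. A*, vol. 463, 2007.

[9] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, "Exponential separation for one-way quantum communication complexity, with applications to cryptography," arXiv:quant-ph/0611209.

[10] R. Raz, "Exponential separation of quantum and classical communication complexity," *Proc. STOC*, 1999.

[11] Y. Shi and Y. Zhu, "Tensor norms and the classical communication complexity of nonlocal quantum measurement," *SIAM J. Comput.*, vol. 38, 2008.

[12] R. Anselm, S. Kundu, O. Lalonde and A. Nayak, "An exponential separation between entanglement-assisted and unassisted one-way quantum communication," arXiv:2610.02099, 2026.

[13] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, "Online learning of quantum states," *Proc. NeurIPS*, 2018.

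[14] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," *Proc. STOC*, 2011.

[15] A. Karanjai, J. J. Wallman and S. D. Bartlett, "Contextuality bounds the efficiency of classical simulation of quantum processes," arXiv:1802.07744, 2018.

[16] W. Kretschmer *et al.*, "Demonstrating an unconditional separation between quantum and classical information resources," arXiv:2509.07255, 2025.

[17] S. Aaronson, F. Le Gall, A. Russell and S. Tani, "The one-way communication complexity of subgroup membership," *Chicago J. Theor. Comput. Sci.*, 2011.

[18] S. Aaronson, "Limitations of quantum advice and one-way communication," *Theory of Computing*, vol. 1, 2005.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[21] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electron. J. Probab.*, vol. 29, 2024.
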